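\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathbf{D}}
\newcommand{\sym}{\mathfrak{k}}
\newcommand{\slow}{\mathfrak{s}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Jac}{\mathrm{D}}
\newcommand{\Stop}{S^{\mathrm{top}}}
\newcommand{\mle}{\hat\theta_{\mathrm{ML}}}

\title{Symmetry is the only cause of the phase transition\\ for parameter estimation on a Yule tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
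An\'e, Ho and Roch showed that the optimum of an Ornstein-Uhlenbeck (OU) process cannot be estimated at rate $\sqrt n$ from the $n$ tips of a tree whose growth rate exceeds twice the selection strength, and they linked this threshold to the reconstruction problem. We determine which trait models, and which of their parameters, undergo such a transition. We treat confined diffusions in $\R^d$ with smooth drift and additive noise, reversible or not, and irreducible finite Markov chains, on a Yule tree with any speciation rate $\lambda$. We prove that the Fisher information per tip converges, and we compute its kernel. A direction is in the kernel if and only if it changes the generator by an infinitesimal rigid motion which the drift transports into rigid motions, with growth exponent at most $\lambda/2$. In particular, the OU process is the only scalar diffusion in this class with a phase transition, and discrete traits have none. In identifiable models without such a direction, the maximum likelihood estimator is asymptotically normal and efficient at rate $\sqrt n$, however far $\lambda$ lies above the reconstruction threshold. For reversible diffusions, we extend the information lower bound to deterministic trees.

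\paragraph{Keywords} Ornstein-Uhlenbeck, phase transition, phylogenetic comparative methods, Fisher information, local asymptotic normality, Kesten-Stigum threshold.
\end{abstract}

\section{Introduction}

A comparative study fits a Markov model of trait evolution to the values observed in $n$ living species with a known phylogeny. These values are dependent, and a basic question is whether they are worth a constant times $n$ independent observations. An\'e, Ho and Roch \cite{AHR} found that the answer can be negative for the Ornstein-Uhlenbeck (OU) process
\[
dX_t=-\alpha(X_t-\mu)\,dt+\sigma\,dB_t .
\]
On a Yule tree with speciation rate $\lambda$, the maximum likelihood estimator (MLE) of the optimum $\mu$ has variance about $n^{-1}$ if $\lambda<2\alpha$, and about $n^{-2\alpha/\lambda}$ if $\lambda>2\alpha$. They also showed that the other two parameters can be estimated at rate $\sqrt n$ for every $\lambda$.

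Since $\alpha$ is the spectral gap of the process, $\lambda=2\alpha$ is the Kesten-Stigum threshold of the reconstruction problem. Every model considered below has such a threshold, and above it averages over the tips typically fluctuate by much more than $n^{-1/2}$. One might therefore expect the OU process to be the solvable instance of a general phenomenon, in which some parameter of the stationary law becomes hard to estimate on fast-growing trees. The question is relevant to practice, where discrete traits and non-quadratic adaptive landscapes \cite{Boucher} are fitted by maximum likelihood as well.

We show that this expectation is false. The loss of $\sqrt n$-consistency requires an exact symmetry of the trait process, and we identify all the symmetries that produce it.

\paragraph{Main results}
For diffusions with additive noise and for finite chains on a Yule tree, the Fisher information per tip has a limit $I$. Theorem~\ref{thm:kernel} gives the kernel of $I$ in terms of the generator alone, the critical case included. For a single continuous trait with any nonlinear drift, $I$ is nonsingular for all $\lambda$. The same holds for discrete traits. For a multivariate adaptive landscape, $I$ is singular only when an independent OU coordinate splits off. In general, the thresholds are determined by the eigenvalues of a matrix of order at most $d(d+1)/2$, and they need not involve the spectral gap.

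Theorems~\ref{thm:lan} and~\ref{thm:mle} turn this into a statement about estimation. The likelihood of the tip values is locally asymptotically normal, given the tree, for every $\lambda$. If $I$ is singular, no estimator is $\sqrt n$-consistent. If $I$ is nonsingular and the parameter is identifiable, the MLE is asymptotically normal with covariance $I^{-1}/n$. Theorem~\ref{thm:trees} shows, for reversible diffusions, that OU optima remain the only possible exceptions to linear information on deterministic trees with bounded growth and enough distinct node ages.

\paragraph{Related work}
Besides \cite{AHR}, the slow estimation of $\mu$ is studied in \cite{HoAne13,BS}, and its confounding with the root value in \cite{HoAne14}. The three regimes for averages over a branching population go back to Kesten and Stigum \cite{KS}; see \cite{AM,RSZ} for diffusions. Those limit theorems describe particular statistics and do not bound the information in the data.

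Much less is known about likelihood inference from non-Gaussian tip data. Ho, Dinh, Matsen and Suchard \cite{HDMS} proved that the MLE of the rate of the symmetric two-state chain is consistent on a broad class of trees, with an error bound that decays more slowly than $n^{-1/20}$. Gascuel and Steel \cite{GS} studied the joint estimation of rates and root state of a discrete trait, and found that the uncertainty vanishes on large Yule trees. Asymptotic normality is known when every generation is observed, directly \cite{HM} or through noise \cite{Weibel}. The latter result assumes both fast mixing and a nonsingular information matrix. We know of no earlier convergence rate for the MLE of a nonlinear diffusion observed at the tips, and no earlier description of the kernel of $I$.

We borrow several ideas. The comparison with a more informative experiment follows Le Cam and Yang \cite{LY}, and the passage from likelihood ratios to the MLE follows Ibragimov and Has'minskii \cite{IH}. Triples of tips are the classical tool for identifiability \cite{Chang}. The control problem of Section~\ref{sec:null} is a finite-dimensional case of null controllability with vanishing energy \cite{PZ}. The bands of node ages in Theorem~\ref{thm:trees} come from \cite{AHR}.

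\section{Definitions and statements of results}

\subsection{Model}

Trees are rooted and ultrametric, and the \emph{age} of a point is its distance to the tips. The trait has law $\rho_\theta$ at the root. It evolves along each edge as a Markov process with generator $L_\theta$ and semigroup $P^\theta_t$, and it continues independently on the edges leaving a node. Only the tree and the tip values are observed.

The parameter ranges over a compact set $\Theta\subset\R^p$, and the true value $\theta_0$ is an interior point. The assumptions below are to hold uniformly in a neighborhood of $\Theta$. We write $\jap{x}=(1+|x|^2)^{1/2}$, and $C,c$ denote positive constants.

\begin{assumption}[Trait process]\label{as:trait}
One of the following holds.
\begin{enumerate}
\item \emph{Continuous trait.} The process solves $dX_t=b_\theta(X_t)\,dt+\sigma_\theta\,dB_t$ in $\R^d$. The matrix $\sigma_\theta$ is symmetric, positive definite and smooth in $\theta$. The drift is smooth in $(\theta,x)$, each of its partial derivatives of order $\ge0$ grows at most polynomially in $x$, and $x\cdot b_\theta(x)\le C-c|x|^2$. We put $\Sigma_\theta=\sigma_\theta^2$, so that $L_\theta=\frac12\tr(\Sigma_\theta\nabla^2)+b_\theta\cdot\nabla$.
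\item \emph{Discrete trait.} The state space is a finite subset of $\R$, and $L_\theta$ is an irreducible rate matrix, smooth in $\theta$. Each off-diagonal entry is either always zero or always positive.
\end{enumerate}
\end{assumption}

In both cases there is a unique stationary law $\pi_\theta$. We call the model a \emph{landscape model} if $b_\theta=-\frac12\Sigma_\theta\nabla V_\theta$ for all $\theta$. The diffusion is then reversible, with $\pi_\theta\propto e^{-V_\theta}$. Every scalar diffusion model is of this form.

\begin{assumption}[Root]\label{as:root}
The law $\rho_\theta$ has bounded moments of every order. It has a positive density with respect to a fixed measure, smooth in $\theta$, whose logarithmic $\theta$-gradient is at most $C\jap{x}^C$ in norm.
\end{assumption}

This allows a known root value, or any fixed law with finite moments. It also allows $\rho_\theta=\pi_\theta$ for discrete traits, linear drifts and landscape models.

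We omit the index $\theta$ when $\theta=\theta_0$. Given a direction $w\in\R^p$, a dot denotes the derivative at $\theta_0$ in that direction. For a diffusion, $\dot L=\frac12\tr(\dot\Sigma\nabla^2)+\dot b\cdot\nabla$.

\subsection{Asymptotic setting}

Except in Theorem~\ref{thm:trees}, the tree is a Yule tree with rate $\lambda>0$, started from one lineage and stopped at time $T\to\infty$. Its law does not depend on $\theta$. It has $n$ tips, and we put $m=\E n=e^{\lambda T}$. Let $\data_T$ denote the tree together with the tip values. Let $S_T$ be the score of $\data_T$ at $\theta_0$, and let $I_T=\E[S_TS_T^\top]$. The likelihood ratio of $\theta_0+u/\sqrt m$ to $\theta_0$ is denoted by $Z_T(u)$, and $\mle$ is any measurable maximizer of the likelihood over $\Theta$.

A constant estimator is exact at one point, so rates have to be defined with some local uniformity.

\begin{definition}[Rate and identifiability]
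An estimator $\hat\theta$ is \emph{$\sqrt n$-consistent near $\theta_0$} if for each $\delta>0$ there is $K$ such that, for every $u\in\R^p$ and with $\theta_T=\theta_0+u/\sqrt m$,
\[
\limsup_{T\to\infty}\P_{\theta_T}\big[\sqrt n\,|\hat\theta-\theta_T|>K\big]\le\delta .
\]
The value $\theta_0$ is \emph{identifiable} if for every other $\theta\in\Theta$ there is a height $R$ at which the laws of $\data_R$ under $\theta$ and $\theta_0$, each with its stationary root, differ.
\end{definition}

\paragraph{Symmetries}
The following description of the OU transition involves no covariance matrix.

\begin{example}[Hiding a change of optimum]
Run an OU process with optimum $\mu$ on the tree, and add $\epsilon(1-e^{\alpha s})$ to its value at every point of age $s$. The result is an OU process with optimum $\mu+\epsilon$ and the same tip values. The only trace of the change is a displacement of the root, of order $\epsilon e^{\alpha T}$. Changes $\epsilon\ll e^{-\alpha T}$ are therefore undetectable when the root is stationary.
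\end{example}

This works because a translation preserves the noise, and a linear drift turns a translation into another translation. To generalize it, identify a smooth vector field $v$ with the operator $v\cdot\nabla$. For any differential operator $A$, put $MA=LA-AL$.

\begin{definition}[Slow symmetry]\label{def:sym}
Let $\sym$ be the space of vector fields $v$ such that $M^jv$ is a vector field for every $j\ge1$. The space $\slow_\lambda\subset\sym$ of \emph{slow symmetries} is the spectral subspace of $M|_\sym$ for the eigenvalues with real part at most $\lambda/2$. For a discrete trait, $\sym=\slow_\lambda=\{0\}$.
\end{definition}

These spaces are easy to compute. Write $\Jac v$ for the Jacobian matrix. The second-order part of $Mv$ vanishes if and only if $(\Jac v)\Sigma+\Sigma(\Jac v)^\top=0$. The solutions of this equation are the infinitesimal rigid motions
\begin{equation}\label{eq:killing}
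v(x)=Jx+a,\quad J\Sigma+\Sigma J^\top=0,\qquad\text{for which}\qquad Mv=(\Jac v)\,b-(\Jac b)\,v .
\end{equation}
Thus $\sym$ is the largest space of such motions that is stable under the Lie bracket with the drift, and $\dim\sym\le d(d+1)/2$. For the scalar OU process, $\sym$ consists of the translations and $M$ is multiplication by $\alpha$.

\subsection{Statement of results}

Assumptions~\ref{as:trait} and~\ref{as:root} are in force throughout.

\paragraph{Results on Yule trees}
The first theorem is our main result.

\begin{thm}[Kernel of the limiting information]\label{thm:kernel}
For every $\lambda>0$, the limit $I=\lim_{T\to\infty}I_T/m$ exists and does not depend on the root law. For every $w\in\R^p$,
\[
Iw=0\qquad\Longleftrightarrow\qquad \dot L\in\slow_\lambda .
\]
\end{thm}

For a diffusion, the condition on the right says that $\dot\Sigma=0$ and that $\dot b$ is a slow symmetry. The next two theorems show that $I$ governs estimation.

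\begin{thm}[Local asymptotic normality]\label{thm:lan}
Let $\lambda>0$. Under $\theta_0$, the conditional law of $S_T/\sqrt n$ given the tree converges weakly to $\mathcal N(0,I)$, in probability. For every $K$,
\[
\sup_{|u|\le K}\Big|\log Z_T(u)-\frac{u^\top S_T}{\sqrt m}+\frac{n}{2m}\,u^\top Iu\Big|=o_p(1).
\]
\end{thm}

\begin{thm}[Convergence rate: a dichotomy]\label{thm:mle}
Let $\lambda>0$.
\begin{enumerate}
\item If $\dot L\in\slow_\lambda$ for some $w\ne0$, then no estimator is $\sqrt n$-consistent near $\theta_0$.
\item If there is no such $w$ and $\theta_0$ is identifiable, then $\mle$ is $\sqrt n$-consistent near $\theta_0$. It is asymptotically efficient, in the sense that
\[
\sqrt n\,(\mle-\theta_0)=I^{-1}S_T/\sqrt n+o_p(1)\ \Longrightarrow\ \mathcal N(0,I^{-1}).
\]
Twice the log-likelihood ratio of $\mle$ to $\theta_0$ converges in law to $\chi^2_p$.
\end{enumerate}
\end{thm}

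\paragraph{A result on deterministic trees}
For a landscape model, $-L$ has discrete spectrum in $L^2(\pi)$ (see Section~\ref{sec:trees}). Each slow eigenvalue can be offset by one more band of node ages.

\begin{thm}[Linear information on deterministic trees]\label{thm:trees}
Consider a landscape model with stationary root. Let $\Lambda>0$, and let $\ell$ be the number of distinct eigenvalues of $-L$ in $(0,\Lambda/2]$. Let $(\mathbb T_k)$ be trees with $n_k$ tips such that:
\begin{enumerate}
\item every point of age $s$ has at most $Ce^{\Lambda s}$ descendant tips;
\item each of $\ell+1$ fixed disjoint compact intervals of $(0,\infty)$ contains the ages of at least $cn_k$ branching nodes of $\mathbb T_k$.
\end{enumerate}
If $\dot L\notin\slow_\Lambda$, then the Fisher information of the tip values in direction $w$ is $\Omega(n_k)$.
\end{thm}

The first condition holds when $\Lambda$ exceeds the uniform growth defined in \cite{AHR}. For $\ell=1$, the second is the assumption under which that paper estimates $\alpha$ and $\sigma$.

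\subsection{Special cases}

In the corollaries, we assume that $\theta\mapsto L_\theta$ and $w\mapsto\dot L$ are one-to-one. They are proved in Section~\ref{sec:special}.

\begin{cor}[One continuous trait]\label{cor:scalar}
Let $d=1$. If $b$ is not affine, then the conclusions of Theorem~\ref{thm:mle}(2) hold for every $\lambda$. If $b(x)=-\alpha(x-\mu)$, they hold unless $\lambda\ge2\alpha$ and some $w\neq0$ has $\dot\sigma=0$ and $\dot b$ constant. In that case no estimator is $\sqrt n$-consistent near $\theta_0$.
\end{cor}

\begin{cor}[Adaptive landscapes]\label{cor:landscape}
In a landscape model, $\theta_0$ is identifiable. A direction $w\ne0$ satisfies $Iw=0$ if and only if the following holds after a linear change of coordinates. Some coordinates are scalar OU processes with selection strengths at most $\lambda/2$, which evolve independently of each other and of the remaining coordinates, and to first order $w$ changes only their optima.
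\end{cor}

\begin{cor}[Discrete traits]\label{cor:discrete}
For a discrete trait, reversible or not, the conclusions of Theorem~\ref{thm:mle}(2) hold for every $\lambda$.
\end{cor}

\begin{example}[A cubic term removes the transition]\label{ex:cubic}
Let $b(x)=-\alpha(x-\mu)-\epsilon(x-\mu)^3$, with $(\mu,\alpha,\epsilon,\sigma)$ in a compact subset of $\R^2\times(0,\infty)^2$. The joint MLE of the four parameters is asymptotically normal at rate $\sqrt n$ for every $\lambda$, however small the true $\epsilon>0$ is. This includes landscapes with two peaks ($\alpha<0$), whose spectral gap can be arbitrarily small.
\end{example}

\begin{example}[A threshold away from the spectral gap]
Let a trait $X^2$ adapt to a predictor $X^1$, in the spirit of \cite{HPO}:
\[
dX^1=-\alpha_1X^1dt+\sigma_1dB^1,\qquad dX^2=-\alpha_2(X^2-\beta_0-\beta_1X^1)\,dt+\sigma_2\,dB^2 .
\]
Assumption~\ref{as:trait} holds after rescaling $X^2$. The Jacobian of $\dot b$ is triangular and $\Sigma$ is diagonal, so \eqref{eq:killing} forces $\dot b$ to be constant. Among the six parameters, only the intercept $\beta_0$ therefore moves along a symmetry, and its eigenvalue is $\alpha_2$. Hence $I$ is singular exactly when $\lambda\ge2\alpha_2$. The Kesten-Stigum threshold is $2\min(\alpha_1,\alpha_2)$, which may be far smaller.
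\end{example}

\section{Application to the design of comparative studies}

It is recommended in \cite{AHR} not to sample more species for the purpose of estimating $\mu$ when $\lambda\gg2\alpha$, unless they increase the height of the tree. Our results show how far the reasoning behind this advice extends to other models.
\begin{enumerate}
\item For a discrete trait or a nonlinear scalar diffusion, the information on every parameter is proportional to $n$. Comparing $\lambda$ with the rate of relaxation does not identify a regime of saturation.
\item For several traits, the parameters at risk can be listed before any data are collected, by solving the linear problem \eqref{eq:killing}.
\item When no parameter is at risk and the model is identifiable, the usual likelihood-ratio confidence regions are asymptotically valid at every speciation rate.
\end{enumerate}
These statements concern rates in a correctly specified model. We give no numerical lower bound on $I$. In Example~\ref{ex:cubic} with small $\epsilon$, a very large tree may be needed before the rate $\sqrt n$ becomes visible.

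\section{Proofs of results on the likelihood}\label{sec:lik}

The likelihood of the tips is an integral over all ancestral values, and we do not study it directly. We reveal the ancestors of age at least $R$, which makes the clades below them independent. We then show that the revealed values add almost no information when $R$ is large.

\subsection{Scores and averages}\label{sec:tools}

We realize all the trees as initial parts of one Yule tree, with $N(t)$ lineages at time $t$. The variable $N(t)$ is geometric with mean $e^{\lambda t}$, so $\|N(t)\|_q\le C_qe^{\lambda t}$ for all $q$. Also $e^{-\lambda t}N(t)\to W$ almost surely, with $0<W<\infty$ \cite{AN}. In particular $n/m\to W$. Constants may depend on the order $q\ge2$ of a moment, but not on $T$, $\theta$ or $x$.

The drift condition gives $L_\theta\jap{x}^{2k}\le-ck\jap{x}^{2k}+C_k$ for every $k\ge1$. So the process does not explode, and
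\begin{equation}\label{eq:lyap}
\E_{\theta,x}\jap{X_t}^{2k}\le e^{-ckt}\jap{x}^{2k}+C_k .
\end{equation}

\begin{lemma}[Completing the data on a segment]\label{lem:segment}
Let $0<t\le1$. The laws $P^\theta_t(x,\cdot)$ are marginals of a family of positive densities $\mathsf p_\theta$, smooth in $\theta$, such that $\E_\theta|\nabla_\theta\log\mathsf p_\theta|^q\le C\jap{x}^C$ for each $q$, uniformly in $t$.
\end{lemma}

\begin{proof}
For a chain, use the whole path. Its score is at most a constant times one plus the number of jumps.

For a diffusion we use a bridge parametrization, as in \cite{RS}. The sample point is $(y,\beta)$. The reference measure is Lebesgue measure times the law of a standard Brownian bridge on $[0,t]$. Put $X^\theta_s=x+\frac st(y-x)+\sigma_\theta\beta_s$ and
\[
\mathsf p_\theta(y,\beta)=\varphi_{t\Sigma_\theta}(y-x)\exp\Big\{\int_0^tb_\theta(X_s^\theta)^\top\Sigma_\theta^{-1}dX_s^\theta-\frac12\int_0^t|\sigma_\theta^{-1}b_\theta(X_s^\theta)|^2ds\Big\},
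\]
where $\varphi_\Sigma$ is the centered normal density. Under the first factor alone, $X^\theta$ is a Brownian motion with covariance $\Sigma_\theta$. By Girsanov's theorem and non-explosion, $X^\theta$ is the trait process under $\mathsf p_\theta$, and $y$ is its endpoint.

The stochastic integral has a version that is smooth in $\theta$ and can be differentiated under the integral sign \cite[Chapter 3]{Kunita}. Note that
\[
\partial_\theta X^\theta_s=(\partial_\theta\sigma_\theta)\sigma_\theta^{-1}\big[X^\theta_s-x-\tfrac st(y-x)\big].
\]
The score is therefore a quadratic polynomial in $(y-x)/\sqrt t$, plus finitely many terms of the form $g_0(x,y)\int_0^tg_1(X^\theta_s,s/t)\,d\zeta_s$. Here $g_0,g_1$ have polynomial growth, and $d\zeta_s$ is $ds$, $ds/t$, or a coordinate of $dX_s^\theta$. The moment bound follows from \eqref{eq:lyap} and the H\"older and Burkholder-Davis-Gundy inequalities.
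\end{proof}

The transition densities are thus positive. Jensen's inequality, applied to the integral over $\beta$, bounds them below at $t=1$ on compact sets, uniformly in $\theta$. This minorization and \eqref{eq:lyap} are the hypotheses of Harris' theorem \cite{HaMa}. It gives, uniformly in $\theta$,
\begin{equation}\label{eq:harris}
|P_t^\theta f(x)-\pi_\theta(f)|\le C_ke^{-c_kt}\jap{x}^{2k}\qquad\text{whenever }|f|\le\jap{\cdot}^{2k}.
\end{equation}

\paragraph{Complete data}
Fix $0\le R\le T$. Cut the tree at its nodes and at the ages in $R+\mathbb Z$, and complete each segment as in Lemma~\ref{lem:segment}. The \emph{top} consists of the root value and the completed segments older than $R$. Given the tree, its score $\Stop$ is a sum of martingale differences with bounded $L^q$ norms, one for the root and one for each segment. The number of these segments has $L^q$ norm at most $Ce^{\lambda(T-R)}$. By Burkholder's inequality, at every $\theta$,
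\begin{equation}\label{eq:top}
\|\Stop\|_q\le Ce^{\lambda(T-R)/2},
\end{equation}
with $C$ independent of $R$. If the root is fixed at $x$, the bound acquires a factor $\jap{x}^C$. The choice $R=0$ gives the \emph{complete data}.

A smooth family of positive densities whose scores have bounded fourth moments has continuous Fisher information, and so is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. This property passes to the law of any statistic, whose score is the conditional expectation of the original score \cite{LY}. We use three consequences.
\begin{itemize}
\item Every statistic of the complete data has a score of $L^q$ norm at most $C\sqrt m$.
\item The Hellinger distance between the laws of the top under nearby $\theta,\theta'$ is at most $C|\theta-\theta'|e^{\lambda(T-R)/2}$. Together with \eqref{eq:harris}, this also shows that $\theta\mapsto\pi_\theta$ is continuous in total variation.
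\item If a statistic has locally bounded second moment, the derivative of its mean is its covariance with the score.
\end{itemize}

\paragraph{Clades}
Index the lineages of age $R$ by $i$. Let $X_i$ be the value of lineage $i$ at that age, and let $\data_{(i)}$ be the data of the clade below it. Given the top, the $\data_{(i)}$ are independent, and $\data_{(i)}$ is distributed as $\data_R$ with root value $X_i$. For a function $\phi$ of a root value and of $\data_R$, let $\bar\phi_\theta$ be its mean under $\theta$ with root law $\pi_\theta$.

\begin{lemma}[Averages over clades]\label{lem:avg}
There is $\epsilon>0$ such that, for all $q\ge2$, $\theta$, $R\le T$ and $|\phi|\le1$,
\[
\Big\|\sum_i\big(\phi(X_i,\data_{(i)})-\bar\phi_\theta\big)\Big\|_{L^q(\P_\theta)}\le C_q\,e^{(\lambda-\epsilon)(T-R)}.
\]
\end{lemma}

\begin{proof}
Let $t=(T-R)/2$, and group the terms by their ancestor at time $t$. The groups are independent given the past at time $t$, and each has conditional $L^q$ norm at most $Ce^{\lambda t}$. By Burkholder's inequality, the conditionally centered sum has norm at most $Ce^{3\lambda t/2}$. By \eqref{eq:harris} with $k=1$, a group whose ancestor has value $x$ has conditional mean at most $Ce^{(\lambda-c_1)t}\jap{x}^2$ in absolute value. By Minkowski's inequality given the tree, and \eqref{eq:lyap}, the sum of these means has norm at most $Ce^{(2\lambda-c_1)t}$. Take $\epsilon=\min(\lambda/4,c_1/2)$.
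\end{proof}

By truncation, for fixed $R$ and any $\phi$ with $\E_x\phi^2\le C\jap{x}^C$, we obtain
\begin{equation}\label{eq:lln}
\frac1m\sum_i\phi(X_i,\data_{(i)})\to We^{-\lambda R}\,\bar\phi\qquad\text{in probability.}
\end{equation}

\subsection{Convergence of the information}

Let $s_R(\cdot\,|x)$ be the score of $\data_R$ when the root is fixed at $x$. Define
\[
s_i=s_R(\data_{(i)}|X_i),\qquad \Delta_T^R=\frac1{\sqrt m}\sum_is_i,\qquad \mathcal J_R=e^{-\lambda R}\int\E_x[s_Rs_R^\top]\,\pi(dx).
\]
The $s_i$ are independent and centered given the top and the whole tree. Hence $\|\Delta_T^R\|_4\le C$ uniformly in $R\le T$. We say that the root is \emph{frozen} if $\rho_\theta=\pi_{\theta_0}$ for all $\theta$. This choice satisfies Assumption~\ref{as:root}.

\begin{prop}[Old ancestors are uninformative]\label{prop:score}
The matrices $\mathcal J_R$ converge to a limit $I$ as $R\to\infty$. For every root law,
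\begin{equation}\label{eq:approx}
\lim_{R\to\infty}\limsup_{T\to\infty}\big\|S_T/\sqrt m-\Delta_T^R\big\|_2=0,
\end{equation}
and $I_T/m\to I$.
\end{prop}

\begin{proof}
\emph{Step 1: observed root.} Freeze the root, and call its value $X_\circ$. The score of the pair (top, $\data_T$) is $\Stop+\sqrt m\,\Delta^R_T$, and the two terms are orthogonal. Its conditional expectation given $(X_\circ,\data_T)$ is $s_T(\data_T|X_\circ)=\sqrt m\,\Delta_T^T$. For a unit vector $w$, Pythagoras' theorem and \eqref{eq:top} give
\[
0\le\big\|w^\top(\Stop/\sqrt m+\Delta_T^R-\Delta_T^T)\big\|_2^2\le w^\top(\mathcal J_R-\mathcal J_T)w+Ce^{-\lambda R}.
\]
So $\limsup_Tw^\top\mathcal J_Tw\le\liminf_Rw^\top\mathcal J_Rw$, and $\mathcal J_R$ converges. The same inequality now yields
\begin{equation}\label{eq:cauchy}
\lim_{R\to\infty}\ \sup_{T\ge R}\|\Delta_T^R-\Delta_T^T\|_2=0 .
\end{equation}

\emph{Step 2: removing the root.} Let $\xi$ consist of the tree up to time $1$ and the trait values at time $1$. Given $(X_\circ,\xi)$, the law of $(\data_T,\Delta_T^{T-1})$ depends only on $\xi$. Since transition densities are positive, the product of the laws of $X_\circ$ and $\xi$ is absolutely continuous with respect to their joint law. Neither law depends on $T$.

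By \eqref{eq:cauchy}, $s_T(\data_T|X_\circ)/\sqrt m-\Delta_T^{T-1}\to0$ in probability. By absolute continuity, this remains true when $X_\circ$ is replaced in the first term by an independent copy. By Fubini's theorem, it remains true when $X_\circ$ is replaced by suitable deterministic points $x_T$. Thus $\Delta_T^*=s_T(\data_T|x_T)/\sqrt m$ is a function of the data, and by \eqref{eq:cauchy}
\begin{equation}\label{eq:star}
\lim_{R\to\infty}\limsup_{T\to\infty}\E\big[|\Delta_T^R-\Delta_T^*|\wedge1\big]=0 .
\end{equation}
The law of $\xi$ under any root law is absolutely continuous with respect to its law under the frozen root. So \eqref{eq:star} holds for every root law.

\emph{Step 3: conclusion.} Let $\tau_K$ be the projection onto the ball of radius $K$. Conditional expectation is the best approximation in $L^2$, so the fourth moment bound gives
\[
\|\Delta_T^R-\E[\Delta_T^R|\data_T]\|_2\le\|\Delta_T^R-\tau_K\Delta_T^*\|_2\le C/K+\|\tau_K\Delta_T^R-\tau_K\Delta_T^*\|_2 .
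\]
Since $S_T/\sqrt m=\E[\Stop/\sqrt m+\Delta^R_T|\data_T]$, \eqref{eq:approx} follows from \eqref{eq:top} and \eqref{eq:star}. Finally, for fixed $R$, the covariance matrix of $\Delta_T^R$ tends to $\mathcal J_R$ by \eqref{eq:harris}. Hence $I_T/m\to I$.
\end{proof}

This proves the first assertion of Theorem~\ref{thm:kernel}.

\subsection{Proof of Theorem~\ref{thm:lan}}

\emph{The score.} Fix $R$ and condition on the tree and the top. By \eqref{eq:lln}, the conditional covariance of $\Delta^R_T$ tends to $W\mathcal J_R$ in probability. Also $\E\sum_i|s_i|^4/m^2\to0$. By Lyapunov's theorem, the conditional law of $\Delta_T^R$ approaches $\mathcal N(0,W\mathcal J_R)$. The first assertion follows from \eqref{eq:approx} and $n/m\to W$.

\emph{The expansion at a fixed $u$.} Let $(1+\eta_i)^2$, with $\eta_i>-1$, be the likelihood ratio of $\theta_0+u/\sqrt m$ to $\theta_0$ for $\data_{(i)}$ given $X_i$. Write $\eta_i=u^\top s_i/(2\sqrt m)+r_i$. For fixed $R$, the quantity $m\E[r_i^2|X_i=x]$ is at most $C\jap{x}^C$, and it tends to $0$ by differentiability in quadratic mean. By \eqref{eq:harris} and dominated convergence, $\E\sum_ir_i^2\to0$. Therefore, in probability,
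\[
\max_i|\eta_i|\to0,\qquad\sum_i\eta_i^2\to\tfrac14Wu^\top\mathcal J_Ru,\qquad\sum_i\E[\eta_i^2|X_i]\to\tfrac14Wu^\top\mathcal J_Ru,
\]
and $\sum_i(r_i-\E[r_i|X_i])\to0$. A likelihood ratio has mean one, so $\E[r_i|X_i]=-\frac12\E[\eta_i^2|X_i]$. Expanding the logarithm gives
\[
2\sum_i\log(1+\eta_i)=u^\top\Delta_T^R-\tfrac12Wu^\top\mathcal J_Ru+o_p(1).
\]

Let $Z_T^R$ be the likelihood ratio of (top, $\data_T$). It is the product of $\prod_i(1+\eta_i)^2$ and the likelihood ratio of the top. The square root of the latter is within $C|u|e^{-\lambda R/2}$ of $1$ in $L^2$. Put
\[
\tilde Z_T=\exp\big(u^\top S_T/\sqrt m-(n/2m)\,u^\top Iu\big).
\]
By Proposition~\ref{prop:score}, $Z^R_T/\tilde Z_T\to1$ in probability as $T\to\infty$ and then $R\to\infty$. Now $Z_T(u)=\E[Z_T^R|\data_T]$ has mean one, and $\tilde Z_T$ is a function of $\data_T$. By Jensen's inequality,
\begin{align*}
\E|Z_T(u)-\tilde Z_T\wedge K|&=1-\E[\tilde Z_T\wedge K]+2\E(\tilde Z_T\wedge K-Z_T(u))_+\\
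&\le1-\E[\tilde Z_T\wedge K]+2\E(\tilde Z_T\wedge K-Z_T^R)_+ .
\end{align*}
By the first assertion, $\tilde Z_T$ converges in law to a positive variable with mean one. Let $T$, $R$ and $K$ tend to infinity in that order. We obtain $\log Z_T(u)-\log\tilde Z_T=o_p(1)$.

\emph{Uniformity.} Let $q>p$, and let $Z^c(u)$ be the likelihood ratio of the complete data. By a change of measure and \eqref{eq:top} with $R=0$, we have $\E|\nabla_u(Z^c)^{1/q}|^q\le C$. Morrey's inequality bounds the $q$th power of the oscillation of a function $g$ on a ball of radius $\epsilon$ by $C\epsilon^{q-p}\int|\nabla g|^q$, the integral being over that ball. Moreover $Z_T^{1/q}$ is the conditional $L^q$ norm of $(Z^c)^{1/q}$ given $\data_T$. By the triangle inequality, $Z_T$ is continuous and
\begin{equation}\label{eq:osc}
\E\sup_{|u'-u|\le\epsilon}\big|Z_T(u')^{1/q}-Z_T(u)^{1/q}\big|^q\le C\epsilon^q
\end{equation}
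for large $T$, $\epsilon\le1$ and $u\in\sqrt m(\Theta-\theta_0)$. A fixed ball is covered by $O(\epsilon^{-p})$ balls of radius $\epsilon$. So $Z_T^{1/q}$ is equicontinuous in probability on it, and the expansion holds uniformly. \qed

\subsection{Proof of Theorem~\ref{thm:mle}}

We use the description of the kernel of $I$ in Theorem~\ref{thm:kernel}. Its proof, in Section~\ref{sec:kernel}, does not depend on this subsection.

\emph{Part 1.} Suppose that $Iw=0$ with $w\ne0$. For each real $a$, Theorem~\ref{thm:lan} gives $Z_T(aw)\to1$ in probability, hence in $L^1$. So the laws of the data under $\theta_0$ and $\theta_0+aw/\sqrt m$ merge in total variation. Suppose that $\hat\theta$ is $\sqrt n$-consistent near $\theta_0$, and take the $K$ corresponding to $\delta=1/4$. Then $\hat\theta$ is within $K/\sqrt n$ of both points with probability at least $1/2-o(1)$. This gives $\P[|aw|\sqrt W\le2K]\ge1/2$ for all $a$, which is impossible.

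\emph{Part 2.} Now $I$ is nonsingular. We first claim that there is $\delta>0$ with the following property. For each $\theta\in\Theta$ with $r=|\theta-\theta_0|>0$, there are a height $R$ with $e^{\lambda R}\le Cr^{-2}$ and a function $0\le\phi\le1$ of $\data_R$ such that
\begin{equation}\label{eq:sep}
|\bar\phi_\theta-\bar\phi_{\theta_0}|\ge\delta .
\end{equation}
For small $r$, take $e^{\lambda R}=r^{-2}$. Then $\theta$ has a local parameter of norm $1$ at height $R$. By Theorem~\ref{thm:lan} with a frozen root, the total variation distance between the two laws of $\data_R$ stays away from $0$ as $r\to0$. Replacing the root law $\pi$ by $\pi_\theta$ changes it by $o(1)$. For $r\ge r_0>0$, consider the total variation distance between the two stationary laws of $\data_R$. It is continuous in $\theta$. It is nondecreasing in $R$, because a clade chosen at random in a taller tree has the law of $\data_R$. By identifiability and compactness, one $R$ serves all these $\theta$. This proves the claim.

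Let $\mathcal G$ be the event that $N(t)\ge e^{\lambda t}/K$ for all $t\le T$. Its probability tends to $1$ as $K\to\infty$, uniformly in $T$. Fix $K$, and let $\theta=\theta_0+u/\sqrt m\in\Theta$ with $|u|$ large. The height $R$ in \eqref{eq:sep} satisfies $e^{\lambda(T-R)}\ge|u|^2/C>1$. Let $\mathcal H$ be the event that the average of the $\phi(\data_{(i)})$ differs from $\bar\phi_{\theta_0}$ by more than $\delta/2$. Lemma~\ref{lem:avg}, with a moment of high enough order, gives
\[
\P_{\theta_0}[\mathcal G\cap\mathcal H]+\P_\theta[\mathcal G\setminus\mathcal H]\le C|u|^{-q},\qquad q:=2p+2 .
\]
Hence $\P_{\theta_0}[\mathcal G,\ Z_T(u)\ge2^{-q}]\le C|u|^{-q}$.

Cover $\{j\le|u|\le j+1\}\cap\sqrt m(\Theta-\theta_0)$ by $O(j^{2p})$ balls of radius $1/j$ centered in that set. Apply the last bound at the centers, and \eqref{eq:osc} on the balls. The probability that $\mathcal G$ occurs and that $Z_T\ge1$ somewhere on the set is then at most $Cj^{-2}$. Since $Z_T(0)=1$, summing over large $j$ shows that $\sqrt m(\mle-\theta_0)=O_p(1)$.

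The expansion of $\mle$ and the $\chi_p^2$ limit now follow by maximizing the quadratic in Theorem~\ref{thm:lan}. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, under $\theta_T=\theta_0+u/\sqrt m$ the limit law of $S_T/\sqrt m$ given $W$ is $\mathcal N(WIu,WI)$. So $\sqrt n(\mle-\theta_T)$ has the same limit $\mathcal N(0,I^{-1})$ for every $u$. \qed

\section{The kernel of the information}\label{sec:kernel}

Since $I$ does not depend on the root law, we freeze the root in Sections~\ref{sec:null}--\ref{sec:rigid}.

\subsection{Slow symmetries are in the kernel}\label{sec:null}

If $\dot L=0$, the complete score vanishes in direction $w$. This settles the discrete case. Consider a diffusion with $\dot\Sigma=0$ and $\dot b=v\in\slow_\lambda$. For a vector field $z_s$ that depends on the age $s$, put
\[
\mathcal S(z)=\sum_{\text{edges}}\int\big(\sigma^{-1}z_s(X)\big)\cdot dB .
\]
The formula in Lemma~\ref{lem:segment} gives $w^\top S_T=\E[\mathcal S(v)|\data_T]$. Equip $\slow_\lambda$ with the Euclidean norm $\|z\|^2=\pi(|\sigma^{-1}z|^2)$. For a path $z_s$ in $\slow_\lambda$, It\^o's isometry gives
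\begin{equation}\label{eq:cost}
\E\,\mathcal S(z)^2=m\int_0^Te^{-\lambda s}\|z_s\|^2ds .
\end{equation}

\begin{lemma}[Moving the ancestors]\label{lem:gauge}
Let $(y_s)_{0\le s\le T}$ be a Lipschitz path in $\sym$ with $y_0=y_T=0$. Then $\E[\mathcal S(My-\partial_sy)\,|\,\data_T]=0$.
\end{lemma}

\begin{proof}
Let $g_s^\epsilon$ be the time-$\epsilon$ flow of the field $y_s$. It is an affine map whose linear part preserves $\Sigma$. Apply $g_s^\epsilon$ to the trait at every point of age $s$. The root and the tips do not move. By It\^o's formula, the new process is a diffusion on the tree with the same $\Sigma$, and with drift
\[
b^\epsilon_s=\big((\Jac g^\epsilon_s)\,b-\partial_sg^\epsilon_s\big)\circ(g_s^\epsilon)^{-1}=b+\epsilon(My_s-\partial_sy_s)+O(\epsilon^2\jap{x}^C).
\]
Here $T$ is fixed. Let $Z^\epsilon$ be the Girsanov density of the new law with respect to the old one. The data have the same law under both, so $\E[Z^\epsilon|\data_T]=1$.

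As $\epsilon\to0$, $(Z^\epsilon-1)/\epsilon\to\mathcal S(My-\partial_sy)$ in probability. We also have $\E(\sqrt{Z^\epsilon}-1)^2\le-\E\log Z^\epsilon=O(\epsilon^2)$. In the decomposition
\[
\frac{Z^\epsilon-1}{\epsilon}=\frac{2(\sqrt{Z^\epsilon}-1)}\epsilon+\frac{(\sqrt{Z^\epsilon}-1)^2}\epsilon ,
\]
the first term is therefore bounded in $L^2$, and the second tends to $0$ in $L^1$. So the convergence holds in $L^1$, and we may take conditional expectations.
\end{proof}

Given a bounded path $z_s$ in $\slow_\lambda$, solve $\partial_sy=My+v-z$ with $y_0=0$. Then $y_T=0$ if and only if
\begin{equation}\label{eq:steer}
\int_0^Te^{-sM}(v-z_s)\,ds=0 .
\end{equation}
In that case Lemma~\ref{lem:gauge} gives $w^\top S_T=\E[\mathcal S(z)|\data_T]$, so $w^\top I_Tw$ is at most \eqref{eq:cost}. It remains to satisfy \eqref{eq:steer} at a small cost.

Restrict $M$ to $\slow_\lambda$, let $M^*$ be its adjoint, and put
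\[
Q_T=\int_0^Te^{\lambda s}e^{-sM}e^{-sM^*}ds .
\]
All eigenvalues of $\lambda/2-M^*$ have nonnegative real part. Hence $e^{s(\lambda/2-M^*)}\zeta$ is not square integrable on $[0,\infty)$ for any $\zeta\ne0$. By monotonicity in $T$ and compactness of the unit sphere, $Q_T^{-1}\to0$. For $R<T$, let $\zeta_R=\int_0^Re^{-sM}v\,ds$ and
\[
z_s=v\,\mathbf 1_{s>R}+e^{\lambda s}e^{-sM^*}Q_T^{-1}\zeta_R .
\]
This path satisfies \eqref{eq:steer}, and so
\[
w^\top I_Tw/m\le2\lambda^{-1}\|v\|^2e^{-\lambda R}+2\|Q_T^{-1/2}\zeta_R\|^2 .
\]
Letting $T\to\infty$ and then $R\to\infty$ gives $w^\top Iw=0$, that is, $Iw=0$.

\subsection{Slow modes}\label{sec:modes}

The converse rests on the fact that only finitely many modes of the trait process relax too slowly. Let $\mathcal B_k$ be the space of continuous $f$ with $f/\jap{\cdot}^{2k}\to0$ at infinity, with the weighted supremum norm. It embeds continuously in every $L^q(\pi)$, $q<\infty$. Let $\mathcal A$ be the algebra spanned by $C_c^\infty$ and the constants. It is dense in $\mathcal B_k$ and stable under $L$ and $\dot L$. By \eqref{eq:lyap} and Dynkin's formula, $P_t$ is a strongly continuous semigroup on $\mathcal B_k$. For a discrete trait, both spaces consist of all functions.

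\begin{lemma}[Finitely many slow modes]\label{lem:modes}
Let $a>0$. For $k$ large, there is a finite-rank projection $\Pi$ on $\mathcal B_k$ that commutes with $P_t$ and has the following properties. On its range, $P_t=e^{-tH}$, where all eigenvalues of $H$ have real part at most $a$. On its kernel, $\|P_t\|\le Ce^{-a't}$ for some $a'>a$.
\end{lemma}

\begin{proof}
The discrete case is linear algebra. For a diffusion, choose $k$ with $ck>a$ in \eqref{eq:lyap}. Let $0\le\chi\le1$ be a smooth compactly supported function, equal to $1$ on the ball of radius $r$. The operator $\chi P_1$ is compact, by interior estimates for the equation $\partial_tP_tf=LP_tf$ and the Arzel\`a-Ascoli theorem. By \eqref{eq:lyap}, $\|(1-\chi)P_1\|\le e^{-ck}+C_kr^{-2k}$. So the essential spectral radius of $P_1$ is less than $e^{-a}$. Let $\Pi$ be the Riesz projection for the part of the spectrum with modulus at least $e^{-a}$.
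\end{proof}

We also need two facts about $\dot P_t$. First, the score bound gives $|\dot P_tf|\le C\jap{x}^C(P_tf^2)^{1/2}$ for $t$ in a bounded interval. So $\dot P_t$ is bounded from $L^{2q}(\pi)$ to $L^q(\pi)$, uniformly for such $t$. Differentiating Dynkin's formula gives
\begin{equation}\label{eq:duhamel}
\dot P_tf=\int_0^t(\dot P_sLf+P_s\dot Lf)\,ds,\qquad f\in\mathcal A .
\end{equation}
By density, $t\mapsto\dot P_t$ is strongly continuous between those spaces.

Second, consider the functionals $\gamma_t=\pi\dot P_t$ on $\mathcal B_k$. They are bounded, they vanish on constants, and they satisfy $\gamma_{s+t}=\gamma_sP_t+\gamma_t$. By \eqref{eq:harris}, $\gamma_sP_j\to0$ exponentially fast as $j\to\infty$. So $\gamma_j$ converges along the integers, to a functional that we call $\dot\pi$. Letting $j\to\infty$ in $\gamma_jP_t+\gamma_t=\gamma_tP_j+\gamma_j$ gives
\begin{equation}\label{eq:response}
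\pi\dot P_t=\dot\pi-\dot\pi P_t .
\end{equation}

\subsection{End of the proof of Theorem~\ref{thm:kernel}}\label{sec:rigid}

Assume that $Iw=0$, and take $\Pi$ from Lemma~\ref{lem:modes} with $a=\lambda/2$.

\emph{Step 1: statistics that avoid the slow modes.} In a tree of height $1$, let $Y_j$ be the tip values and let $t_{jk}$ be the age of the most recent common ancestor of tips $j$ and $k$. Consider the linear span of the statistics
\[
G=\sum_{j,k,l\text{ distinct},\ t_{jk}<t_{jl}}\psi(t_{jk},t_{jl})\,f_1(Y_j)f_2(Y_k)f_3(Y_l),
\]
with $\psi$ bounded and measurable and $f_1,f_2,f_3\in\mathcal A$. For $G$ in this span, $F^\theta_G(x)=\E_{\theta,x}G$ is bounded and continuous in $x$. In the tree of height $T$, let $G_T=\sum_iG(\data_{(i)})$, where the sum is over the clades of age $1$.

Suppose that $\Pi F_G=0$, and put $t=T-1$. Summing over pairs of lineages according to the time at which they split, we get
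\[
\E\Big(\sum_iF_G(X_i)\Big)^2=e^{\lambda t}\pi(F_G^2)+2\lambda\int_0^te^{\lambda(t+s)}\,\pi\big((P_sF_G)^2\big)\,ds\le Cm,
\]
because $2a'>\lambda$. The clades are conditionally independent, so $\E G_T^2\le Cm$ as well. By the Cauchy-Schwarz inequality, the derivative of $\E_\theta G_T$ in direction $w$ is at most $(Cm\,w^\top I_Tw)^{1/2}=o(m)$ in absolute value. This derivative equals $e^{\lambda t}[\pi(\dot F_G)+\gamma_t(F_G)]$. Hence $\pi(\dot F_G)+\dot\pi(F_G)=0$.

The linear form $G\mapsto\pi(\dot F_G)+\dot\pi(F_G)$ thus vanishes on the kernel of the finite-rank map $G\mapsto\Pi F_G$. So there is a bounded functional $\nu=\nu\Pi$ such that
\begin{equation}\label{eq:mimic}
\pi(\dot F_G)+\dot\pi(F_G)=\nu(F_G)\qquad\text{for all $G$ in the span.}
\end{equation}

\emph{Step 2: three tips with a common ancestor.} The expected number of triples with $(t_{jk},t_{jl})\in ds\,dt$ has a positive density on $0<s<t<1$, and this density does not depend on $\theta$. As $\psi$ is arbitrary, \eqref{eq:mimic} holds for almost all $(s,t)$ with $F_G$ replaced by
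\[
P_{1-t}\big[P_{t-s}(P_sf_1\,P_sf_2)\,P_tf_3\big].
\]
Both sides are continuous in $(s,t)$, by the strong continuity of $P$ and $\dot P$. So we may take $s=t$. Put $\Phi_t=P_tf_1\,P_tf_2\,P_tf_3$ and $\nu_t=\nu P_{1-t}=\nu e^{-(1-t)H}\Pi$. Using \eqref{eq:response}, we get $\pi(\dot\Phi_t)+\dot\pi(\Phi_t)=\nu_t(\Phi_t)$ for $0\le t\le1$. At $t=0$ this says that $\dot\pi=\nu_0$. Therefore
\begin{equation}\label{eq:triple}
\pi(\dot\Phi_t)=(\nu_t-\nu_0)(\Phi_t).
\end{equation}

\emph{Step 3: the Leibniz rule.} The map $t\mapsto\nu_t$ is analytic. For $f\in\mathcal A$, iterating Dynkin's formula shows that $P_tf$ has the asymptotic expansion $e^{tL}f$ at $t=0$, to all orders, in the supremum norm. Iterating \eqref{eq:duhamel} shows that $\dot P_tf$ has the expansion $U_te^{tL}f$ in every $L^q(\pi)$, where $U_t$ is the formal series
\[
U_t=\int_0^te^{sL}\dot Le^{-sL}ds=\sum_{j\ge0}\frac{t^{j+1}}{(j+1)!}\,M^j\dot L .
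\]
So \eqref{eq:triple} gives an identity of formal power series. It is trilinear in the $f_i$, so it remains true when each $f_i$ is a formal series with coefficients in $\mathcal A$. Substituting $e^{-tL}f_i$ for $f_i$, we get
\begin{equation}\label{eq:formal}
\pi\big((U_tf_1)f_2f_3+f_1(U_tf_2)f_3+f_1f_2(U_tf_3)\big)=(\nu_t-\nu_0)(f_1f_2f_3).
\end{equation}
The right side depends only on the product $f_1f_2f_3$. Compare the triples $(f_1,f_2,f_3)$ and $(f_1,f_2f_3,1)$, and use $U_t1=0$:
\[
\pi\Big(f_1\big[U_t(f_2f_3)-f_2\,U_tf_3-f_3\,U_tf_2\big]\Big)=0 .
\]
Since $f_1$ is arbitrary and $\pi$ has full support, every $M^j\dot L$, $j\ge0$, satisfies the Leibniz rule.

On a finite set, an operator $A$ with this property is zero, because $Af=A(f^2)=2fAf$ for every indicator $f$. So $\dot L=0$ for a discrete trait, as required. A differential operator with this property is a vector field. So for a diffusion, $v:=\dot L$ belongs to $\sym$.

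\emph{Step 4: the symmetry is slow.} Take $f_2=f_3=1$ in \eqref{eq:formal}. The coefficient of $t$ gives $\pi(vf)=-\nu_0(Lf)$ for $f\in\mathcal A$. Let $\chi$ be the characteristic polynomial of $H$, whose roots have real part at most $\lambda/2$. Then $\Pi\chi(-L)f=0$ for $f\in\mathcal A$. Since $\pi L=0$ on $\mathcal A$, we have $\pi((Mz)f)=\pi(z(-Lf))$ for every $z\in\sym$. Thus the field $z=\chi(M)v$ satisfies
\[
\pi(zf)=\pi\big(v\,\chi(-L)f\big)=-\nu_0\big(\chi(-L)Lf\big)=0,\qquad f\in\mathcal A .
\]
The same then holds for all the $M^jz$, and so for $z_t=e^{tM}z$, $t\in\R$.

Choose coordinates in which $\Sigma$ is the identity, and let $\bar x$ be the mean of $\pi$. Letting $f$ approximate the coordinate functions gives $z_t(\bar x)=0$. So $z_t(x)=J_t(x-\bar x)$ with $J_t$ antisymmetric. Take the Jacobian at $\bar x$ of the equation $\partial_tz_t=Mz_t$. By \eqref{eq:killing},
\[
\partial_tJ_t=J_t\,\Jac b(\bar x)-\Jac b(\bar x)\,J_t .
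\]
Hence $\tr(J_tJ_t^\top)=-\tr(J_t^2)$ is constant, and $e^{tM}z$ is bounded. So $z$ has no component in a generalized eigenspace of $M$ with real part greater than $\lambda/2$. On each such eigenspace $\chi(M)$ is invertible, so $v$ has no component there either. That is, $v\in\slow_\lambda$. \qed

\subsection{Proofs for special cases}\label{sec:special}

\begin{proof}[Proof of Corollary~\ref{cor:landscape}]
The stationary law of $\data_1$ determines $\pi$. By reversibility, its pairs of tips determine $\pi(fP_{2t}g)$ for $t\le1$. So it determines $L$, and $\theta_0$ is identifiable.

Choose coordinates in which $\Sigma$ is twice the identity, so that $b=-\nabla V$. Suppose that $Iw=0$. Then $\dot\Sigma=0$ and $v=-\nabla\dot V\in\slow_\lambda$. A gradient field in $\sym$ has a Jacobian that is both symmetric and antisymmetric, so it is constant. Thus $v$ is constant. Then $Mv=(\nabla^2V)v$ is again a gradient field in $\sym$, so it is constant too. By induction, the span $E\subset\slow_\lambda$ of the $M^jv$ consists of constant fields, and $\nabla^2V(x)$ agrees with $M$ on $E$ for every $x$. In an orthonormal eigenbasis of $E$,
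\[
V(x)=\sum_j\tfrac12\alpha_j(x_j-\mu_j)^2+V^\perp(x^\perp),
\]
where $x^\perp$ is the component of $x$ orthogonal to $E$. Here $\alpha_j\le\lambda/2$, and $\alpha_j>0$ because $e^{-V}$ is integrable. Adding $v\in E$ to the drift changes only the $\mu_j$. Conversely, if $V$ has this form then $M\partial_j=\alpha_j\partial_j$, so each $\partial_j$ is a slow symmetry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Identifiability follows from Corollary~\ref{cor:landscape}. The solutions of \eqref{eq:killing} are the constants, and $M\partial_x=-b'\partial_x$. So $\sym=\{0\}$ unless $b'$ is a constant $-\alpha$, in which case $M=\alpha$. Apply Theorem~\ref{thm:mle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Only identifiability needs proof. Suppose that $\theta$ and $\theta_0$ give the same stationary law to $\data_1$. Then $\pi_\theta=\pi$. As in Step 2 above, triples of tips show that $A_t=P_t^\theta P_t^{-1}$ satisfies $\pi(A_tf_1\,A_tf_2\,A_tf_3)=\pi(f_1f_2f_3)$ for $t\le1$. Comparison with $(f_1,f_2f_3,1)$ gives $A_t(f_2f_3)=A_tf_2\,A_tf_3$. An invertible multiplicative matrix is a permutation matrix. By continuity in $t$, $A_t$ is the identity, so $L_\theta=L$.
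\end{proof}

\subsection{Proof of Theorem~\ref{thm:trees}}\label{sec:trees}

A deterministic tree need not contain close triples of tips. We use pairs, and reversibility.

The operator $L$ is self-adjoint in $L^2(\pi)$ with core $C_c^\infty$ \cite[Corollary 3.2.2]{BGL}. In Lemma~\ref{lem:modes}, the range of $\Pi$ lies in the spectral subspace of $-L$ for $[0,a]$, and the kernel of $\Pi$ is orthogonal to that subspace. Since $\mathcal B_k$ is dense in $L^2(\pi)$, the range is the whole subspace. As $a$ is arbitrary, $L^2(\pi)$ has a basis of eigenfunctions with polynomial growth. They are smooth by ellipticity. From now on, $\Pi$ is the spectral projection for $[0,\Lambda/2]$, and $a'>\Lambda/2$ is the next eigenvalue.

Let $\mathcal F$ be the span of the products $f_1\otimes f_2$ of continuous functions with polynomial growth. Define $\mathcal K_t(f_1\otimes f_2)=P_tf_1\,P_tf_2$. Let $\mathcal R_t(g)$ be the derivative in direction $w$ of $\E_\theta\,g(Y,Y')$, where $Y,Y'$ are the values at two tips that split at age $t$. It is continuous in $t$. It is the covariance of $g(Y,Y')$ with a score whose moments are bounded locally uniformly in $t$. In particular, for fixed $f_1$, $\mathcal R_t(f_1\otimes f_2)$ is continuous in $f_2\in L^2(\pi)$.

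Call an age $t>0$ \emph{blind} if $\mathcal R_t(g)=0$ for all $g\in\mathcal F$ with $\Pi\mathcal K_tg=0$.

\begin{lemma}[Few blind ages]\label{lem:blind}
If there are $\ell+1$ distinct blind ages, then $\dot L\in\slow_\Lambda$.
\end{lemma}

\begin{proof}
Let $h$ be the derivative of $\log\pi_\theta$ in direction $w$, so that $\pi(h)=0$. If $t$ is blind, there is $k_t$ in the range of $\Pi$ such that $\mathcal R_t(g)=\pi(k_t\,\mathcal K_tg)$ on $\mathcal F$. Taking $g=f\otimes1$ gives $h=P_tk_t$. Hence $h=\sum_\kappa h_\kappa$ with $Lh_\kappa=-\kappa h_\kappa$, where $\kappa$ ranges over the $\ell$ eigenvalues in $(0,\Lambda/2]$. Moreover
\begin{equation}\label{eq:pair}
\mathcal R_t(f_1\otimes f_2)=\sum_\kappa e^{\kappa t}\,\pi(h_\kappa\,P_tf_1\,P_tf_2)
\end{equation}
at each blind age, and also at $t=0$.

By reversibility, $\E_\theta[f_1(Y)f_2(Y')]=\pi_\theta(f_1P^\theta_{2t}f_2)$. For $f_2\in C_c^\infty$, differentiating Dynkin's formula gives
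\begin{equation}\label{eq:ode}
\mathcal R_t(f_1\otimes f_2)=\mathcal R_0(f_1\otimes f_2)+2\int_0^t\big[\mathcal R_s(f_1\otimes Lf_2)+\pi(P_{2s}f_1\,\dot Lf_2)\big]ds .
\end{equation}
Let $\phi_1,\phi_2$ be eigenfunctions of $-L$ with eigenvalues $a_1,a_2$. Put $f_1=\phi_1$, and let $f_2\to\phi_2$ in the graph norm of $L$. The last term of the integrand is $e^{-2a_1s}\pi(\phi_1\dot Lf_2)$. It converges, because all the other terms do. So $(\partial_t+2a_1)(\partial_t+2a_2)$ annihilates $\mathcal R_t(\phi_1\otimes\phi_2)$.

For $\phi_1\otimes\phi_2$, the difference of the two sides of \eqref{eq:pair} thus solves a linear differential equation of order $\ell+2$ with constant coefficients and real characteristic roots. By Rolle's theorem, a nonzero solution has at most $\ell+1$ real zeros. We have found $\ell+2$. So \eqref{eq:pair} holds for all $t\ge0$ and all eigenfunctions. By $L^2$ continuity in each argument in turn, it also holds for $f_1,f_2\in C_c^\infty$.

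Take $\phi_1=h_\kappa$. The coefficient of $e^{-a_2t}$ on the right of \eqref{eq:pair} is $\pi(h_\kappa^2\phi_2)$. On the left, only the exponents $-2\kappa$ and $-2a_2$ occur. So $\pi(h_\kappa^2\phi_2)=0$ unless $a_2\in\{0,2\kappa\}$, which means that $L(h_\kappa^2)=-2\kappa(h_\kappa^2-\pi(h_\kappa^2))$. On the other hand, $L(h_\kappa^2)=-2\kappa h_\kappa^2+|\sigma\nabla h_\kappa|^2$. Hence $|\sigma\nabla h_\kappa|$ is constant.

This forces $h_\kappa$ to be affine. Indeed, take coordinates in which $\sigma$ is the identity, and differentiate $|\nabla h_\kappa|^2$ twice. The Hessian $A$ of $h_\kappa$ satisfies $\partial_tA=-A^2$ along each gradient line, and these lines are defined for all $t\in\R$. A nonzero symmetric solution of this equation blows up in finite time, forward or backward. So $A=0$.

Now $v_\kappa=\frac12\Sigma\nabla h_\kappa$ is a constant field, and $Lh_\kappa=-\kappa h_\kappa$ reads $v_\kappa\cdot\nabla V=\kappa h_\kappa$. Taking gradients gives $Mv_\kappa=\frac12\Sigma(\nabla^2V)v_\kappa=\kappa v_\kappa$. So $v_\kappa\in\slow_\Lambda$.

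Finally, differentiate \eqref{eq:pair} at $t=0$ for $f_1,f_2\in C_c^\infty$. Use \eqref{eq:ode} and the identity $2\pi_\theta(f_1L_\theta f_2)=-\pi_\theta(\nabla f_1^\top\Sigma_\theta\nabla f_2)$. The result is
\[
-\pi(h\,\nabla f_1^\top\Sigma\nabla f_2)-\pi(\nabla f_1^\top\dot\Sigma\nabla f_2)=-\pi(h\,\nabla f_1^\top\Sigma\nabla f_2).
\]
Hence $\dot\Sigma=0$, and $\dot b=\frac12\Sigma\nabla h=\sum_\kappa v_\kappa\in\slow_\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
By Lemma~\ref{lem:blind}, one of the $\ell+1$ intervals contains no blind age. For each $t_0$ in that interval, choose $g\in\mathcal F$ with $\Pi\mathcal K_{t_0}g=0$ and $\mathcal R_{t_0}(g)=1$. Put
\[
g_t=g-(P_t^{-1}\Pi\mathcal K_tg)\otimes1,
\]
where $P_t$ is inverted on the range of $\Pi$. Then $\Pi\mathcal K_tg_t=0$, and $\mathcal R_t(g_t)\ge1/2$ for $t$ near $t_0$. By compactness, we get functions $g_t$ with these two properties on the whole interval, all bounded by one polynomial.

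For each branching node $i$ whose age $t_i$ is in the interval, choose two tips that split at $i$, with values $Y_i,Y_i'$. Let $G=\sum_ig_{t_i}(Y_i,Y_i')$. There are between $cn_k$ and $n_k$ terms, so the derivative of $\E_\theta G$ in direction $w$ is at least $cn_k/2$.

Suppose that the most recent common ancestor of nodes $i$ and $j$ has age $s$. If $s$ is above the interval, the covariance of their two terms is
\[
\pi\big(P_{s-t_i}\mathcal K_{t_i}g_{t_i}\cdot P_{s-t_j}\mathcal K_{t_j}g_{t_j}\big)=O(e^{-2a's}).
\]
For smaller $s$ it is $O(1)$. For a given $i$, at most $Ce^{\Lambda s}$ nodes $j$ have a common ancestor with $i$ of age at most $s$. Since $2a'>\Lambda$, summing over $j$ and $i$ gives $\operatorname{Var}G\le Cn_k$. By the Cram\'er-Rao inequality, the information in direction $w$ is at least $(cn_k/2)^2/(Cn_k)$.
\end{proof}

\end{document}
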